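# Tight worst case ratios of forward Relax and Fix heuristics for lot-sizing with time-invariant costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Relax and Fix heuristics on the aggregate formulation of the uncapacitated lot-sizing problem, with time-invariant costs and tight big M. For constant demands, we prove that moving a window of $\ell$ periods forward through $T$ periods has worst case ratio $(1+O((\ell/T)^{1/3}))\sqrt{T/(8\ell)}$, whatever the overlap. Hence the ratio is bounded exactly when the window covers a constant fraction of the horizon. Unboundedness was previously proved for $\ell=T^p$ with $p<1/4$. Our lower bound persists, with $\ell+K$ in place of $\ell$, under any valid inequalities that contain at most $K$ relaxed setup variables each. For arbitrary demands and non-overlapping windows, the ratio is asymptotic to $\sqrt{T/(2\ell)}$ as $T/\ell\to\infty$. In contrast, fixing one period at a time in a dyadic order gives a ratio of at most 10.

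**Keywords:** Lot-sizing; relax and fix heuristics; worst case ratio; valid inequalities

## 1 Introduction

A Relax and Fix heuristic replaces a large mixed integer program by a sequence of programs with few integer variables. In production planning, these are usually the setup variables of a time window that moves forward through the horizon. The user chooses the window length, the overlap and the formulation, and would like to know how much each choice matters.

Absi and van den Heuvel (2019) began the worst case analysis of these heuristics on the uncapacitated lot-sizing (ULS) problem. Their main result is that, for every fixed window length $\ell$, the ratio is unbounded as the horizon $T$ grows, even with constant costs, constant demands and tight big M. Their argument extends to $\ell=T^p$ with $p<1/4$. This leaves three questions. How large is the ratio as a function of $T$ and $\ell$? Do valid inequalities remove the difficulty? Does another order of fixing remove it?

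We address these questions for the aggregate formulation with time-invariant costs and tight big M. Table 1 lists the results. Its first row is the main one. It shows that every window length $\ell=o(T)$ has an unbounded ratio, and it gives the growth rate together with its leading constant.

| Heuristic | Demands | Added inequalities | Worst case ratio |
|---|---|---|---|
| forward, any overlap | constant | none | $(1+o(1))\sqrt{T/(8\ell)}$ |
| forward, any overlap | constant | any valid ones with at most $K$ relaxed setup variables each | at least $(1-o(1))\sqrt{T/(8(\ell+K))}$ |
| forward, any overlap | constant | all interval inequalities of length at most $K=o(\sqrt{T\ell})$ | $(1+o(1))\sqrt{T/(8(\ell+K))}$ |
| forward, no overlap | arbitrary | none | $(1+o(1))\sqrt{T/(2\ell)}$ |
| dyadic order, no overlap | arbitrary | none | at most 10 |

*Table 1: Results. Limits are taken as $T/(\ell+K)\to\infty$, with $K=0$ if nothing is added. The first demand is assumed positive.*

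Section 2 defines the heuristics and discusses earlier work. Section 3 treats forward heuristics, and Section 4 treats the dyadic order. Section 5 lists what remains open.

## 2 Relax and Fix heuristics and earlier work

### 2.1 Framework

We use the scheme of Wolsey (1998), as formulated by Absi and van den Heuvel (2019). Each iteration has a *window* $W$ of periods that are not yet fixed. Setup variables fixed earlier keep their values, those in $W$ are binary, and all others are relaxed to lie between 0 and 1. This subproblem is solved to optimality, and the setup variables of a nonempty set $F\subseteq W$ are fixed at their values. Production quantities are never fixed.

A heuristic is *non-overlapping* if $F=W$ in every iteration. It is a *forward heuristic with window length* $\ell\le T$ if $W=[u,v]$, where $u$ is the first unfixed period and $v=\min\{u+\ell-1,T\}$, and $F$ is an initial part of $W$. Intervals denote sets of integer periods. The size of $F$ may change between iterations.

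All our bounds hold for every way of breaking ties. Stopping once a subproblem has an integer optimal solution is covered as well, since that solution stays optimal in later iterations.

### 2.2 Literature review

The closest work is Proposition 8 of Absi and van den Heuvel (2019). Their instance has unit demands, unit holding costs and setup cost $T$, and their calculation gives a ratio of $\Omega(\sqrt T/\ell^2)$. They support unboundedness for $\ell=T^{1/3}$ numerically and mention the threshold $\sqrt T$ in their conclusion. They also ask what happens when some $(l,S)$ inequalities are added. We are not aware of a later improvement, or of a matching upper bound. Our main lower bound uses their family of instances with a different setup cost, and their evaluation of subproblems by shortest paths.

Classical lot-sizing rules have been analyzed by Bitran et al. (1984), Vachani (1992) and Van den Heuvel and Wagelmans (2010), among others. Absi and van den Heuvel observe that, for $\ell=1$ and a very large big M, Relax and Fix becomes the rule of Freeland and Colley (1982), whose ratio is unbounded (Vachani, 1992). Our lower bound for arbitrary demands exploits the same weakness. Federgruen and Tzur (1994) and Federgruen et al. (2007) prove asymptotic optimality of related time-partitioning heuristics under uniform bounds on the parameters. We impose no such bounds.

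The $(l,S)$ inequalities are due to Barany et al. (1984). Their interval version is studied by Pochet and Wolsey (1994), and formulations truncated by a parameter $K$ by Van Vyve and Wolsey (2006). Dey et al. (2014) study the strength of sparse cuts for general polytopes. Comparing a plan with one that has a setup more or less is a standard device; see, for instance, Van den Heuvel and Wagelmans (2009).

## 3 Analyzing forward heuristics for the ULS problem

### 3.1 Preliminaries

Let $f>0$ be the setup cost and $d_t\ge0$ the demands, with $d_1>0$. We scale the positive unit holding cost to 1 and, as usual, omit the constant unit production cost. Write $d_{j,m}=\sum_{t=j}^m d_t$ and $M_t=d_{t,T}$. With $I_0=0$, the aggregate formulation is

$$
\begin{aligned}
\min\quad&\sum_{t=1}^T(fy_t+I_t)\\
\text{s.t.}\quad&I_t=I_{t-1}+x_t-d_t,\quad x_t\le M_ty_t,\quad x_t,I_t\ge0,\quad y_t\in\{0,1\}\qquad t\in[1,T].
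\end{aligned}\tag{1}
$$

Let $C^*$ be the optimal cost and $C^{RF}$ the cost of the heuristic. An instance is *stationary* if its demands are constant. After scaling, it has $d_t=1$ and $M_t=T-t+1$. For a given heuristic, let $\rho^{\rm sta}$ be the supremum of $C^{RF}/C^*$ over stationary instances with $T$ periods, and let $\rho^{\rm dyn}$ be the supremum over all instances of (1) with $T$ periods. All constants hidden by $O(\cdot)$ are absolute.

We need the following theorem of Barany et al. (1984). The convex hull of the feasible solutions of (1) with $I_T=0$ is described by the balance equations, $I_T=0$, $x,I\ge0$, $0\le y\le1$, and the $(l,S)$ inequalities

$$\sum_{j\in S}(x_j-d_{j,m}y_j)\le I_m\qquad m\in[1,T],\ S\subseteq[1,m].\tag{2}$$

Call a linear inequality added to a subproblem a *$K$-sparse cut* if

- it holds for all feasible solutions of (1) that have $I_T=0$ and agree with the earlier fixings, and
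- at most $K$ of the currently relaxed setup variables occur in it.

Any number of other variables may occur. For stationary instances, taking $S=(t,m]$ in (2) gives the *interval inequalities of length at most $K$*,

$$I_t+\sum_{j=t+1}^m(m-j+1)y_j\ge m-t\qquad 0\le t<m\le\min\{t+K,T\}.\tag{3}$$

These are $K$-sparse cuts. For $K=0$ the system (3) is empty.

Once the values in the window are chosen, each period is *open* (fixed or chosen to be 1), *closed* (fixed or chosen to be 0), or *relaxed*. Put $\varphi_j=0$ for an open period and $\varphi_j=f/M_j$ for a relaxed period with $M_j>0$. The first property is from Section 3.2 of Absi and van den Heuvel (2019).

**Property 1** *Without cuts, the least cost for given values in the window is $f$ times the number of open periods plus $\sum_{t:d_t>0}d_t\pi_t$, where the price of period $t$ is*

$$\pi_t=\min\{t-j+\varphi_j:\ j\le t,\ j\text{ not closed}\}.$$

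**Proof** It is optimal to set $y_j=x_j/M_j$ in relaxed periods. The costs are then linear, and each demand uses its cheapest supplier. Such a plan satisfies $x_j\le M_j$. □

The second property is the usual economic order quantity estimate.

**Property 2** *A stationary instance satisfies $T(\sqrt{2f}-\frac12)\le C^*\le T\sqrt{2f}+f$.*

**Proof** An order interval of $n$ periods costs $f+n(n-1)/2\ge n(\sqrt{2f}-\frac12)$. Ordering every $n=\lceil\sqrt{2f}\rceil$ periods costs at most $f+Tf/n+T(n-1)/2\le f+T\sqrt{2f}$. □

### 3.2 Structural properties

#### 3.2.1 Constant demands

Here the instance is stationary, and we consider a forward heuristic on (1) and (3), for some $K\ge0$. Let $X_t=t+I_t$ be the cumulative production. We use two modifications of a possibly fractional solution.

- *Insertion at $p$:* replace $X_t$ by $\min\{X_t,p-1\}$ for $t<p$, keep $X_t$ for $t\ge p$, and set $y_p=1$.
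- *Merging $(a,b]$ into a period $a$ with $y_a=1$:* move all production of $(a,b]$ to $a$, and set $y_j=0$ on $(a,b]$.

**Property 3** *Optimal solutions of the subproblems have $I_T=0$. On solutions with $I_T=0$, both modifications preserve (3) and the linear constraints of (1).*

**Proof** An insertion does not raise production before $p$, and the new quantity in $p$ is $X_p-p+1\le M_p$. Consider inequality (3) for a pair $(t,m)$. It still holds if $I_t$ is unchanged. Otherwise the new inventory is $p-1-t$. This suffices if $m<p$, and it suffices together with $y_p=1$ if $m\ge p$. The same truncation with $p=T+1$ applies to any feasible solution, and it lowers the cost if $I_T>0$.

After a merge, the quantity in $a$ is $X_b-X_{a-1}\le M_a$. Inequality $(t,m)$ is unchanged if $t\ge b$ or $m<a$. If $t<a\le m$, it follows from $y_a=1$ and inequality $(t,a-1)$, read as $I_t\ge0$ when $t=a-1$. If $a\le t<b$, the new inventory in $t$ is $I_b+b-t$. This suffices if $m\le b$, and otherwise we use inequality $(b,m)$. □

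Put $R=\sqrt{4f+1}$.

**Property 4** *An optimal solution of the subproblem with window $[u,v]$ satisfies:*

*(i) $I_t\le R-1$ and $x_t\le R$ for $t\ge u$;*

*(ii) $I_t\le K+r$ whenever $t\ge v$, $r\in[1,T-t]$ and $rM_{t+r}>f$.*

**Proof** (i) Let $Z=I_t+1\le T-t+1$. We may assume $Z>1$. An integer $r$ nearest to $Z/2$ then lies in $[1,T-t]$. Insertion at $t+r$ costs at most $f$ and lowers each of $I_t,\dots,I_{t+r-1}$ by at least $Z-r$. Thus $f\ge r(Z-r)\ge(Z^2-1)/4$, so $Z\le R$. Finally, $x_t\le I_t+1$.

(ii) Suppose that $I_t>K+r$, and let $j\le t$ be the last period with $x_j>0$. The inventory exceeds $K$ throughout $[j,t+r)$. Move a small amount $\delta>0$ of production from $j$ to the relaxed period $t+r$, and raise $y_{t+r}$ as far as needed. The increase is at most $\delta/M_{t+r}$, and $y_{t+r}\le1$ still holds because $I_T=0$. All changed inventories remain at least $K$, so (3) holds. The cost changes by at most $\delta(f/M_{t+r}-r)<0$, a contradiction. □

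**Property 5** *Suppose that $p$ is fixed to zero in the iteration with window $[u,v]$. Let $a$ be the last setup before $p$, and let $g=p-a$. Then $g\le f$. If $g>R$, the solution of this iteration also satisfies*

$$g(v-p+1+I_v)\le f\tag{4}$$

*and, for every $k\in[1,\min\{K,T-v\}]$,*

$$g(v-p+1+I_v)\le \frac{fI_v}{k}+(v+k-p)(I_{v+k}+k).\tag{5}$$

**Proof** There is no production in $(a,p]$. Insertion at $p$ therefore costs $f$ and saves $g(X_a-p+1)\ge g$. This proves $g\le f$.

Let $g>R$, and suppose that $(p,v]$ contains a setup, the first one being $b$. Insertion at $p$ saves at least $g(b-p)$ in holding cost. Merging $(p,b]$ into $p$ then recovers the setup cost and adds $(b-p)x_b\le(b-p)R$. This contradicts optimality. Hence $X_a=v+I_v$, and the insertion alone gives (4).

For (5), follow the insertion by merging $(p,v+k]$ into $p$. Inequality (3) for $(v,v+k)$ implies $\sum_{j=v+1}^{v+k}y_j\ge1-I_v/k$. The net increase in setup cost is thus at most $fI_v/k$. The merge moves at most $I_{v+k}+k$ units, each by at most $v+k-p$ periods. □

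#### 3.2.2 Arbitrary demands

Now consider a non-overlapping heuristic without cuts, which may fix the periods in any order. Let its final setups be $1=a_1<\dots<a_N$, put $a_{N+1}=T+1$, and let $H$ be its holding cost. Fix an optimal plan with $N^*$ setups and holding cost $H^*$. In both plans, each demand is supplied by the most recent setup.

**Property 6** *We have $fN\le2H^*+4fN^*$. If the heuristic is forward, then $fN\le H^*+2fN^*$.*

**Proof** For $i\in[2,N]$, write $(a,b,c)=(a_{i-1},a_i,a_{i+1})$ and $Q_i=d_{b,c-1}$. Consider the iteration that fixes $b$. Because there is no overlap, every final setup is open or relaxed in this iteration. Also $M_a\ge M_b>0$, since otherwise $b$ would not be opened.

We claim that closing $b$ raises no price in $[c,T]$. This is clear if $c=T+1$ or $c$ is open. Otherwise $c$ is fixed to 1 in a later iteration, in which $b$ is open. Closing $c$ in that iteration would save $f$ and cost at most $(c-b)M_c$. Hence $f/M_c\le c-b$, so the relaxed period $c$ is at least as cheap a supplier as the open period $b$. This proves the claim.

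Closing $b$ raises the prices in $[b,c)$ by at most $b-a+\varphi_a$. Put $\theta_i=Q_i/M_a\le 1$ if $a$ is relaxed, and $\theta_i=0$ otherwise. Optimality gives

$$f(1-\theta_i)\le(a_i-a_{i-1})Q_i.$$

If the optimal plan has no setup in $(a_{i-1},a_{i+1})$, the right-hand side is at most its holding cost for the demands in $[a_i,a_{i+1})$. At most $2(N^*-1)$ indices $i$ fail this condition. Therefore

$$f\Big(N-1-\sum_{i=2}^N\theta_i\Big)\le H^*+2f(N^*-1).$$

For a forward heuristic, all $\theta_i$ vanish. In general, $\theta_i+\theta_{i+1}\le(Q_i+Q_{i+1})/M_{a_i}\le1$, so the sum is at most $N/2$. Both statements follow. □

Let $P$ be the set of optimal setups that are not setups of the heuristic. For $p\in P$ with $a_i<p<a_{i+1}$, put $g_p=p-a_i$. Let $U_p$ be the demand in $[p,a_{i+1})$ that the optimal plan supplies from $p$.

**Property 7** *We have $H\le H^*+\sum_{p\in P}g_pU_p$.*

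**Proof** If the heuristic holds a unit longer than the optimal plan does, then the optimal supplier $p$ of this unit lies in $P$. The unit is counted in $U_p$ and is held exactly $g_p$ periods longer. □

### 3.3 Worst case results

Each proposition below is stated at the end of the argument that proves it. We write $w=\ell+K$.

#### 3.3.1 Constant demands: the lower bound

Consider a forward heuristic that adds arbitrary $K$-sparse cuts in each iteration. The idea is that a safety stock of $K$ units satisfies all these cuts at once, at a cost of at most $KT$.

Let $\varepsilon=(w/T)^{1/3}$ and assume $\varepsilon<1/5$. Take the stationary instance with

$$f=(1+\varepsilon)Tw,$$

and put $\tau=(1-2\varepsilon)T$. Consider an iteration with window $[u,v]$, where $u\le\tau+1$ and no setup has been fixed in $[2,u)$. We show that its optimal solutions have no setup in $[2,v]$. Since $\ell\le\varepsilon^3T$, we have

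$$T-v\ge(2\varepsilon-\varepsilon^3)T\ge(1+2\varepsilon)\varepsilon T.\tag{6}$$

Let $C_0$ be the least cost without cuts when period 1 is open and $[2,v]$ is closed.

**Solutions with a further setup** Let $\Lambda=\lceil\varepsilon^2T\rceil$. By (6), $M_{v+\Lambda}\ge(1+\varepsilon)\varepsilon T$, so $\varphi_j\le\Lambda$ for $j\in(v,v+\Lambda]$. Using the supplier $v+\min\{i,\Lambda\}$ gives $\pi_{v+i}\le\max\{i,\Lambda\}$. A setup in the window offers period $v+i$ a price of at least $i$. As $\varepsilon^2T\ge1$, all setups in the window together save at most

$$\Lambda(\Lambda-1)/2\le\varepsilon^4T^2=\varepsilon Tw$$

on the demands after $v$. They save less than $\ell T$ on the demands in the window. Cuts cannot lower the cost, so by Property 1 every solution with a setup in $[2,v]$ costs more than

$$C_0+f-\ell T-\varepsilon Tw=C_0+KT.\tag{7}$$

**A solution without a further setup** Put $\kappa_1=-1$, and $\kappa_j=f/M_j-j$ for $j>v$. The cost $C_0$ is attained by supplying each $t$ from a period $j\in\{1\}\cup(v,t]$ with least $\kappa_j$. Let $j^*$ minimize $\kappa$ on $(v,T]$. If $\kappa_{j^*}\ge-1$, everything can be produced in period 1 at cost $C_0$. This solution is integer and satisfies all cuts.

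Otherwise, since $\kappa$ is convex on $(v,T]$, we may supply each $t<j^*$ from period 1 or from $t$ itself, and each $t\ge j^*$ from $j^*$. Then $y_1=y_{j^*}=1$ and $x_{j^*}=M_{j^*}$. Every other production period $j$ lies in $(v,j^*)$ and has $(x_j,y_j)=(1,1/M_j)$.

We have $M_{j^*}\ge K$. Indeed, $\kappa_j=f/M_j+M_j-T-1$, the function $f/M+M$ is strictly decreasing for $M\le\sqrt f$, and $K\le\min\{\sqrt f,T-v\}$. We can thus move $K$ units of production from $j^*$ to period 1, leaving $y$ unchanged. The resulting point $(x,y,I)$ costs at most $C_0+KT$ and satisfies

$$I_t\ge\min\{K,T-t\}\qquad t\in[1,T].\tag{8}$$

**This point satisfies every $K$-sparse cut** Fix such a cut, and obtain $y'$ from $y$ by raising to 1 all relaxed variables that do not occur in it. We check (2) for $(x,y',I)$. Given $m$ and $S$, let $t+1$ be the first period of $S$ in which $y'$ equals 1, and let $t=m$ if there is none. The terms of (2) with $j>t$ sum to at most

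$$\sum_{j=t+1}^m x_j-d_{t+1,m}=I_m-I_t.$$

A term with $j\le t$ can be positive only if $j\in(v,j^*)$, $x_j=1$, and $y_j$ occurs in the cut. There are at most $K$ such terms, and each equals

$$1-\frac{m-j+1}{M_j}=\frac{T-m}{M_j}\le\min\Big\{1,\frac{T-t}{K}\Big\}.$$

By (8), their sum is at most $I_t$. If $K=0$ or $t=0$, there are no such terms. This proves (2).

Hence $(x,y',I)$ is a convex combination of feasible solutions of (1) with $I_T=0$. These solutions agree with the fixings, because the corresponding coordinates of $y'$ are 0 or 1. So $(x,y',I)$ satisfies the cut, and therefore so does $(x,y,I)$.

**The ratio** By (7) and induction over the iterations, the heuristic has no setup in any period $p$ with $2\le p\le\tau+1$. Thus $C^{RF}\ge f+\tau(\tau-1)/2\ge\tau^2/2$. Since $\sqrt{f/2}/T\le\varepsilon/2$, Property 2 gives

$$C^*\le(1+\varepsilon/2)\,T\sqrt{2f}\le(1+\varepsilon/2)^2\,T\sqrt{2Tw}.$$

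Finally, $(1-2\varepsilon)^2/(1+\varepsilon/2)^2\ge1-5\varepsilon$. The resulting bound is trivial for $\varepsilon\ge1/5$, so it holds for all parameter values.

**Proposition 8** *Every forward heuristic with window length $\ell$, any overlap and any $K$-sparse cuts satisfies*

$$\rho^{\rm sta}\ \ge\ \Big(1-5\Big(\frac{\ell+K}{T}\Big)^{1/3}\Big)\sqrt{\frac{T}{8(\ell+K)}}.$$

#### 3.3.2 Constant demands: the upper bound

Consider a forward heuristic on (1) and (3), applied to any stationary instance. If $f\le1$, Property 5 gives $C^{RF}\le Tf=C^*$. Assume therefore that $q=\sqrt f>1$. Then $2q<R<3q$, and $C^*\ge\max\{f,\,0.9\,Tq\}$ by Property 2.

**Setup cost** Let $a<b$ be consecutive setups of the heuristic. In the iteration that fixes $b$, merging $(a,b]$ into $a$ cannot lower the cost. So $f\le(b-a)x_b\le(b-a)R$. The total setup cost is thus at most $f+TR=O(C^*)$.

**Length of an order interval** Let $a$ be a setup, let $c$ be the next setup or $T+1$ if there is none, and put $L=c-a$. We show that

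$$L\le\frac fw+O\Big(q+(f^2/\ell)^{1/3}+\sqrt{fK/\ell}\Big).\tag{9}$$

First let $\ell>q$, and put $p=a+\lfloor R\rfloor+1$. If $p<c$, then (4) shows that the window in which $p$ is fixed has $v-p+1<q$. The next window starts at some $p'$ with $p<p'<p+q$, where $p'=T+1$ if there is none. If also $p'<c$, then (4) applied to $p'$ shows that this next window has fewer than $q<\ell$ periods. It therefore ends at $T$, and $c<p'+q$. In all cases $L\le R+1+2q\le6q$.

Now let $\ell\le q$, and define

$$D=(f^2/\ell)^{1/3},\quad r=\lfloor f/D\rfloor+1,\quad K'=\min\{K,\lceil q\rceil\},\quad B=\min\{R,K+r\}+K'.$$

Then $D\ge q$ and $r,K'\le2q$. We may assume $L>7D$. Let $p$ be the last start of a window with $p\le c-6D$. Since $\ell\le D$, we have $a<c-7D<p$. With $g=p-a$, this gives $L<g+7D$, so we may also assume $g>R$.

The window starting at $p$ ends at $v=p+\ell-1$, and

$$v+K'+r\le c-1-6D+5q\le T-D.$$

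Hence $rM_{t+r}>f$ for $t\in[v,v+K']$. By Property 4, the solution of this iteration has $I_{v+k}+k\le B$ for all $k\in[1,K']$.

Write $s=I_v$. If $s\ge K'$, which always holds when $K=0$, then (4) gives $g\le f/(\ell+K')$. If $s<K'$, take

$$k=\min\{K',\lfloor\sqrt{fs/B}\rfloor+1\}.$$

Then $fs/k\le fs/K'+\sqrt{fsB}$ and $(k-1)B\le\sqrt{fsB}$, so (5) yields

$$g(\ell+s)\le\frac{fs}{K'}+2\sqrt{fsB}+\ell B.$$

Here $s/(\ell+s)\le K'/(\ell+K')$ and $\ell+s\ge2\sqrt{\ell s}$. In both cases we conclude that

$$g\le\frac f{\ell+K'}+\sqrt{\frac{fB}{\ell}}+B.$$

The first term is at most $f/w+q$, and the last is at most $5q$. Since $B\le2K+f/D+1$ and $f/\sqrt{D\ell}=D$, the middle term is at most $\sqrt{2fK/\ell}+D+q$. This proves (9).

**The ratio** Now let $L$ be the length of the longest order interval, and put

$$E=(Tw/\ell^2)^{1/6}+\sqrt{K/\ell}\ \ge1.$$

Then $L/q\le\sqrt{T/w}+O(E)$. This follows from (9) if $f\le Tw$, and from $L\le T$ if $f>Tw$. The holding cost is at most $TL/2$. By Property 2, its ratio to $C^*$ is at most

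$$\frac{L}{\sqrt8\,q-1}=\frac{L}{\sqrt8\,q}+O(L/f).$$

The last term is $O(1)$, because $L\le f+1$ by Property 5. Adding the setup cost completes the estimate.

**Proposition 9** *Every forward heuristic with window length $\ell$ and any overlap, applied to (1) and (3) with $K\ge0$, satisfies*

$$\rho^{\rm sta}\le\sqrt{\frac{T}{8(\ell+K)}}+O\bigg(\Big(\frac{T(\ell+K)}{\ell^2}\Big)^{1/6}+\sqrt{\frac K\ell}\bigg).$$

To compare the two bounds, put $\eta=w^2/(T\ell)$. Then $w/T\le\eta$ and $E\le(\eta^{1/3}+\eta^{1/2})\sqrt{T/w}$. For $K=0$ we have $\eta=\ell/T\le1$. Propositions 8 and 9 therefore give the main result.

**Theorem 10** *Let $1\le\ell\le T$. On formulation (1), every forward heuristic with window length $\ell$ and any overlap satisfies*

$$\rho^{\rm sta}=\Big(1+O\big((\ell/T)^{1/3}\big)\Big)\sqrt{\frac T{8\ell}}.$$

*In particular, for window lengths $\ell=\ell(T)$, this ratio is bounded if and only if $\ell=\Omega(T)$. If the inequalities (3) are added and $\eta=(\ell+K)^2/(T\ell)\le1$, then*

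$$\rho^{\rm sta}=\big(1+O(\eta^{1/3})\big)\sqrt{\frac T{8(\ell+K)}}.$$

For example, without cuts the ratio is of order $T^{1/3}$ for $\ell=T^{1/3}$, and it is still of order $T^{1/4}$ for $\ell=\sqrt T$.

#### 3.3.3 Arbitrary demands

In this subsection no cuts are added.

**Upper bound** Consider the non-overlapping forward heuristic, with the notation of Section 3.2.2. Take $p\in P$, let $a=a_i<p<c=a_{i+1}$, and write $g=g_p$.

Let $W$ be a window that meets $[p,c)$. In its iteration, opening the first period of $W\cap[p,c)$ would lower all prices in that set by at least $g$. The demand in $W\cap[p,c)$ is therefore at most $f/g$. At most $2+n/\ell$ windows meet $[p,p+n]$, so at most $(f/g)(2+n/\ell)$ of the $U_p$ units are consumed by period $p+n$.

Write $U_p=(f/g)(z+2)$, and let $C_p^*$ be the cost of the optimal order interval that starts in $p$. If $z>0$, then

$$C_p^*\ge f+\frac fg\sum_{n\ge0}\max\{z-n/\ell,0\}\ge f\Big(1+\frac{\ell z^2}{2g}\Big)\ge fz\sqrt{\frac{2\ell}g}.$$

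For every $z$ it follows that $g_pU_p\le2f+\sqrt{T/(2\ell)}\,C_p^*$. Properties 6 and 7 now give

$$C^{RF}=fN+H\le2H^*+4fN^*+\sqrt{T/(2\ell)}\,C^*\le\big(4+\sqrt{T/(2\ell)}\big)C^*.$$

**Lower bound** Here any overlap is allowed. Let $\delta=(\ell/T)^{1/4}$. We may assume $\delta<1/5$, as the bound below is otherwise trivial. Put $n=\lceil\delta T\rceil$ and $f=T\ell$. Let $d_T=f$, let the demand be 1 in period 1 and in $(T-\ell-n,T-\ell]$, and let it be 0 elsewhere.

Every relaxed period has $\varphi_j\le1$, so setups in the window save nothing on later demands. If the window ends before $T$, they save less than $T\ell=f$ on the demands inside it. Hence the heuristic has no setup in $[2,T-\ell]$, and

$$C^{RF}\ge n(T-\ell-n)\ge(1-2\delta)nT.$$

Placing setups in periods 1 and $T$, and applying Property 2 to the block of $n$ unit demands, gives

$$C^*\le n\sqrt{2f}+3f\le(1+3\delta)\,n\sqrt{2T\ell}.$$

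Since $(1-2\delta)/(1+3\delta)\ge1-5\delta$, the two bounds match asymptotically.

**Proposition 11** *On formulation (1), the non-overlapping forward heuristic with window length $\ell$ satisfies*

$$\Big(1-5(\ell/T)^{1/4}\Big)\sqrt{\frac T{2\ell}}\ \le\ \rho^{\rm dyn}\ \le\ \sqrt{\frac T{2\ell}}+4.$$

*The lower bound holds for any overlap.*

## 4 Fixing the periods in dyadic order

In the instances above, a setup looks unattractive because cheap relaxed periods follow directly after the window. This suggests thinning out the relaxed periods evenly over the horizon. Power-of-two structures are classical in lot-sizing (Roundy, 1985). Here we use one only to choose the order of fixing.

Let $\beta(j)$ be the largest power of two that divides $j$. Call a non-overlapping heuristic *dyadic* if $j$ is fixed no later than $j'$ whenever $\beta(j)<\beta(j')$. An example with one binary variable per subproblem uses the order

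$$1,3,5,\dots;\quad2,6,10,\dots;\quad4,12,20,\dots;\quad\dots$$

Apply a dyadic heuristic to (1), and let $a=a_i$ and $c=a_{i+1}$. Consider the iteration that fixes some $j\in(a,c)$. All other periods at distance less than $\beta(j)$ from $j$ have a smaller value of $\beta$, so they already have their final values. Thus all periods strictly between $\max\{a,j-\beta(j)\}$ and $\min\{c,j+\beta(j)\}$ are closed. Opening $j$ does not lower the cost, so Property 1 gives

$$\min\{j-a,\beta(j)\}\cdot d_{j,\,\min\{c,j+\beta(j)\}-1}\le f.\tag{10}$$

Take $p\in(a,c)$ and put $g=p-a$. Let $\gamma$ be the least of $1,2,4,\dots$ with $\gamma\ge g/3$, and let $j_0$ be the largest multiple of $\gamma$ not exceeding $p$. Since $\gamma-1\le2g/3$, we have $j_0-a\ge g/3$. Define $j_{n+1}=j_n+\beta(j_n)$. Then $\beta(j_{n+1})\ge2\beta(j_n)$, and induction gives

$$\min\{j_n-a,\beta(j_n)\}\ge2^ng/3.$$

The intervals $[j_n,\min\{c,j_{n+1}\})$ with $j_n<c$ cover $[p,c)$. By (10),

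$$d_{p,c-1}\le\sum_{n\ge0}\frac{3f}{2^ng}=\frac{6f}g.$$

In particular, $g_pU_p\le6f$ for every $p\in P$. Properties 6 and 7 yield $C^{RF}\le3H^*+10fN^*\le10\,C^*$.

**Proposition 12** *On formulation (1), every dyadic heuristic satisfies $\rho^{\rm dyn}\le10$ for every $T$, even if each window consists of a single period.*

The ULS problem can of course be solved exactly. The interest of Proposition 12 is that, with the same formulation and subproblem size, the order alone changes the ratio from $\Theta(\sqrt T)$ to a constant.

## 5 Conclusion and future research

For the aggregate formulation with tight big M, time-invariant costs and constant demands, the worst case ratio of forward Relax and Fix is asymptotic to $\sqrt{T/(8\ell)}$ as $T/\ell\to\infty$. Overlap does not affect the leading term. With $K$-sparse cuts, a bounded ratio still requires $\ell+K=\Omega(T)$. For non-overlapping windows without cuts, allowing arbitrary demands doubles the leading constant, whereas a dyadic order makes the ratio bounded.

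Several questions remain. Our bounds with interval inequalities have the same leading term only for $K=o(\sqrt{T\ell})$, and we have not determined the ratio for larger $K$. The upper bound of Proposition 11 is proved only without overlap, and the constant 10 has not been optimized. It would also be useful to know whether dyadic orders help for capacitated or multi-item problems, to which our upper bounds do not apply.

## References

Absi, N. and W. van den Heuvel (2019). Worst case analysis of Relax and Fix heuristics for lot-sizing problems. *European Journal of Operational Research 279*(2), 449–458.

Barany, I., T. J. Van Roy, and L. A. Wolsey (1984). Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study 22*, 32–43.

Bitran, G. R., T. L. Magnanti, and H. H. Yanasse (1984). Approximation methods for the uncapacitated dynamic lot size problem. *Management Science 30*(9), 1121–1140.

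Dey, S. S., M. Molinaro, and Q. Wang (2014). How good are sparse cutting-planes? arXiv:1405.1789.

Federgruen, A., J. Meissner, and M. Tzur (2007). Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Operations Research 55*(3), 490–502.

Federgruen, A. and M. Tzur (1994). The joint replenishment problem with time-varying costs and demands: Efficient, asymptotic and ε-optimal solutions. *Operations Research 42*(6), 1067–1086.

Freeland, J. R. and J. Colley (1982). A simple heuristic method for lot sizing in a time-phased reorder system. *Production and Inventory Management 23*(1), 15–21.

Pochet, Y. and L. A. Wolsey (1994). Polyhedra for lot-sizing with Wagner–Whitin costs. *Mathematical Programming 67*, 297–323.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science 31*(11), 1416–1430.

Vachani, R. (1992). Performance of heuristics for the uncapacitated lot size problem. *Naval Research Logistics 39*, 801–813.

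Van den Heuvel, W. and A. P. M. Wagelmans (2009). A holding cost bound for the economic lot-sizing problem with time-invariant cost parameters. *Operations Research Letters 37*(2), 102–106.

Van den Heuvel, W. and A. P. M. Wagelmans (2010). Worst-case analysis for a general class of online lot-sizing heuristics. *Operations Research 58*(1), 59–67.

Van Vyve, M. and L. A. Wolsey (2006). Approximate extended formulations. *Mathematical Programming 105*, 501–522.

Wolsey, L. A. (1998). *Integer Programming*. Wiley-Interscience.
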